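# Peer to Peer Convex Hulls: Lower Bounds for Deterministic Mergeable Kernels and an Asymptotically Optimal Algorithm in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents running a convex decreasing consensus algorithm can certify convergence in every norm by computing the convex hull of their states, but the exact peer to peer hull algorithm may transmit the entire network state. We study how many points must be kept if each directional width of the hull is needed only within a factor $1-\varepsilon$. This is the problem of mergeable $\varepsilon$-kernels without a common reference frame.

In every dimension $d\ge2$, a deterministic rule that keeps points from the hull of the points it receives needs $\Omega(\varepsilon^{-(d-1)/2}\log k)$ of them for $k$ rounds of merging. For large $n$, it needs $\Omega(\varepsilon^{-(d-1)/2}\log\log n)$ of them for arbitrary merges of $n$ inputs. No such rule of bounded size achieves any bounded approximation factor.

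In the plane we give a deterministic algorithm that keeps $O(\varepsilon^{-1/2}\log(\rho/\varepsilon))$ input points, where $\rho\le1+\min\{k,\log_2 n\}$. This matches both lower bounds once $k$ and $n$ are large in terms of $\varepsilon$. An application to finite-time termination is developed.

## I. Introduction

An agent in a consensus network must decide from local information when it may stop. For scalar states it is enough to propagate the largest and the smallest state [1]. These two numbers describe the convex hull of all states, and they can be merged any number of times without loss.

Melbourne, Saraswat, Khatana, Patel and Salapaka [2] extended this approach to vector states. They showed that ratio consensus and row stochastic averaging are *convex decreasing*, meaning that the convex hulls of successive network states are nested. They also gave a peer to peer algorithm in which each agent repeatedly keeps the extreme points of the sets held by its in-neighbors. After $D$ rounds, where $D$ is the network diameter, every agent knows the hull and can bound the remaining error in any norm.

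Every state may be an extreme point, however, so the messages can be as large as the network. For this reason [2] turns to a scalar radius in one fixed norm, whose proved upper bound carries a factor $D$. It is natural to ask whether the hull itself can be carried by a bounded number of points, as it can on the line.

The standard small description of a hull is an *$\varepsilon$-kernel* [3], a subset that preserves every directional width within a factor $1-\varepsilon$. Kernels of size $O(\varepsilon^{-(d-1)/2})$ exist in $\mathbb R^d$ [4]. When points arrive one at a time, a kernel can be maintained in space independent of their number [4], [5], and $O(\varepsilon^{-1/2})$ points suffice in the plane [6].

In a network, by contrast, approximations must be merged with other approximations. Agarwal, Cormode, Huang, Phillips, Wei and Yi [7] obtained mergeable kernels of size $O(\varepsilon^{-(d-1)/2})$ for data that are well rounded in a common reference frame known in advance. They left the unrestricted case open.

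The general methods known to us divide the error among the merges. Spending $\varepsilon/k$ in each of $k$ rounds gives $O((k/\varepsilon)^{(d-1)/2})$ points. The merge-and-reduce method [3], [8] gives a size polylogarithmic in the number $n$ of inputs. In this article we show that some growth is unavoidable for deterministic kernels, and that in the plane the correct growth is exponentially slower than these bounds.

*Statement of contribution:*

1. For every $d\ge2$, deterministic mergeable kernels of size independent of $n$ do not exist. With $m$ points, $k$ rounds of merging can lose a factor of order $k^{1/(4m+2)}$ in some width. Accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-(d-1)/2}\log k)$ points. These bounds allow unlimited computation and side information, provided the points kept lie in the hull of the points received.
2. In the plane we construct deterministic mergeable kernels of size $O(\varepsilon^{-1/2}\log(\rho/\varepsilon))$, where $\rho\le 1+\min\{k,\log_2n\}$. No reference frame and no advance knowledge of $k$ or $n$ is used. For $n$ large in terms of $\varepsilon$, the optimal deterministic size is therefore $\Theta(\varepsilon^{-1/2}\log\log n)$.
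3. For planar states this gives a version of the hull algorithm of [2] that takes the same $D$ rounds and sends $O(\varepsilon^{-1/2}\log(D/\varepsilon))$ points per message. It determines the diameter of the states within a factor $1-\varepsilon$ in all norms at once.

Section II contains the definitions. Section III proves the lower bounds, and Section IV presents and analyzes the planar algorithm. Section V applies both to networks, and Section VI concludes.

## II. Definitions, and Problem Statement

For a finite non-empty $P\subset\mathbb R^d$, let $co(P)$ be its convex hull. Its support function and its width in direction $u$ are
$$h_P(u)=\max_{p\in P}\langle p,u\rangle,\qquad w_P(u)=h_P(u)+h_P(-u).$$
Throughout, $0<\varepsilon\le 1/2$, and $|\cdot|$ applied to a vector is the Euclidean norm.

**Definition 1** (Kernel). A finite non-empty $K\subset co(P)$ *$\varepsilon$-approximates* $P$ if $w_K(u)\ge(1-\varepsilon)w_P(u)$ for all $u$. If also $K\subseteq P$, it is an *$\varepsilon$-kernel* of $P$.

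This is the notion needed for a stopping criterion that serves every norm.

**Proposition II.1.** *A set $K\subset co(P)$ $\varepsilon$-approximates $P$ if and only if $diam_{\|\cdot\|}(K)\ge(1-\varepsilon)\,diam_{\|\cdot\|}(P)$ for every norm.*

*Proof.* The diameter is the maximum of the width over the dual unit ball, which gives one implication. For the other, use the norms $|\langle\cdot,u\rangle|+t|\cdot|$ and let $t\downarrow0$. ∎

**Definition 2** (History). A *history* $H$ is a finite rooted tree with a finite non-empty subset of $\mathbb R^d$ at each leaf. The union of these sets is $P(H)$. We identify each node with the history below it.

**Definition 3** (Merge Rule). A *merge rule* assigns a finite non-empty set $K(H)$ to every history. At a leaf, $K(H)\subset co(P(H))$. If $H$ has children $H_1,\dots,H_r$, then
$$K(H)\subset co\big(K(H_1)\cup\dots\cup K(H_r)\big).$$
The rule has *size $m$* on a class of histories if $|K(H)|\le m$ throughout that class.

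The choice of $K(H)$ may depend on the whole history, including points discarded earlier. Every deterministic merging algorithm that stores input points and does not recover discarded ones defines a merge rule. The problem is to find the least size for which $K(H)$ always $\varepsilon$-approximates $P(H)$.

## III. Lower Bounds in Dimension Two and Higher

Let $\mathcal H(k,m)$ be the class of histories in which each leaf holds one point, all leaves have the same depth, that depth is at most $k$, and each node has at most $m+1$ children.

**Theorem III.1.** *Let $d\ge2$, and let $K$ be a merge rule of size $m$ on $\mathcal H(k,m)$.*

1. *If $k>2^{4m+2}$, there are $H\in\mathcal H(k,m)$ and $u$ with*
$$w_{P(H)}(u)>\tfrac1{14}\,k^{1/(4m+2)}\,w_{K(H)}(u).$$
2. *If $k\ge k_0$ and $K(H)$ $\varepsilon$-approximates $P(H)$ for all $H\in\mathcal H(k,m)$, then*
$$m\ge c_d\,\varepsilon^{-(d-1)/2}\log k.$$

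*Here $k_0$ is an absolute constant and $c_d>0$ depends only on $d$.*

The idea is to arrange narrow sets, each of which has already lost part of its hull, as the vertical chords of a lens. The chords are placed at many different distances from the center. A rule of size $m$ must neglect one of these distances, and a slight tilt of the direction $u$ exposes the omission. The whole lens then serves as one chord of a much longer lens.

The rule may behave differently on different translates of a configuration. We use Ramsey theory to find translates on which it behaves alike.

### A. Aligning translates

Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. A *height function* is an affine function $\lambda(x,y)=y-\langle\sigma,x\rangle-b$, and $\sigma$ is its slope.

We use the following form of Gallai's theorem [9]. For a finite $F\subset\mathbb R^d$ and a given number of colors, there are a finite $B\subset\mathbb R^d$ and an integer $M$ with this property: every coloring of $\mathbb R^d$ is constant on some set $b+\nu F$ with $b\in B$ and $\nu\in\{1,\dots,M\}$. It follows from the Hales–Jewett theorem by giving each word in $F^M$ the color of its sum.

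**Lemma III.1.** *Let $\mathbb R^d$ be colored with finitely many colors, each specifying a height function. Let $\mathcal X\subset\mathbb R^{d-1}$ be finite and let $R,\zeta>0$. Then there are $R'$ and a finite family of pairs $(\lambda^*,\chi)$, each consisting of a height function and an affine map $\chi:\mathbb R^d\to\mathbb R^{d-1}$ independent of $y$, with the following property.*

*For every $z\in\mathbb R^d$ there are a pair in the family and points $z_x$, $x\in\mathcal X$, within distance $R'$ of $z$ and all of one color, such that*
$$\lambda(p-z_x)=\lambda^*(p-z)\ \text{ for all }p,\qquad |\chi(p-z)-x|\le\zeta\ \text{ if }|p-z_x|\le R,$$
*where $\lambda$ is the height function of that color.*

*Proof.* Take $N\ge R/\zeta$. Let $F$ consist of the points $N(x,\langle\sigma,x\rangle)$, where $x\in\mathcal X$ and $\sigma$ ranges over the slopes of all colors. Gallai's theorem, applied to the coloring translated by $z$, gives a monochromatic set $z+b+\nu F$. Let $\lambda$ be its height function and $\sigma$ its slope. Put
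$$z_x=z+b+\nu N(x,\langle\sigma,x\rangle),\qquad\lambda^*=\lambda(\cdot-b),$$
and let $\chi(p)$ be the first $d-1$ coordinates of $(p-b)/(\nu N)$. Both assertions follow, and there are finitely many choices of $(b,\nu,\lambda)$. ∎

### B. The lens construction

**Proposition III.1.** *Let $\kappa>0$ and $\beta=\sqrt{1-(1+\kappa)^{-2}}$. Suppose $V\subset\mathbb R^{d-1}$ consists of $m+1$ vectors with $(1+\kappa)/\sqrt k\le|v|\le1$, for which the sets*
$$N(v)=\{x:\min(|x-v|,|x+v|)<\beta|v|\}$$
*are pairwise disjoint. Then, for every merge rule of size $m$ on $\mathcal H(k,m)$, there are $H\in\mathcal H(k,m)$ and $u$ with*
$$w_{P(H)}(u)>(1+\kappa/7)\,w_{K(H)}(u).$$

*Proof.* Call $H$ an *$(r,g)$-gadget* for a height function $\lambda$, with tolerance $\zeta$, if

- $|\lambda|\le r+\zeta$ on $K(H)$, and
- $\lambda\ge r+g-\zeta$ at some point of $P(H)$.

For $0\le j\le k$ consider the following statement.

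> $(B_j)$ For every $\zeta>0$ there are $R$ and a coloring of $\mathbb R^d$ by finitely many triples $(\lambda,T,r)$. Here $\lambda$ is a height function, $j/k\le T\le j$, and $r$ is a function on $[0,1]$ with $0\le r(\Delta)\le1+2T-\Delta$. If $z$ has color $(\lambda,T,r)$, then for every $\Delta\in[0,1]$ some history of depth $j$ in $\mathcal H(k,m)$, with all points within $R$ of $z$, is an $(r(\Delta),\kappa(T-\Delta))$-gadget for $\lambda(\cdot-z)$ with tolerance $\zeta$.

Let $(A_j)$ be the same statement with $r(\Delta)=1+2T-\Delta$.

Statement $(B_0)$ holds with $\lambda=y$, $T=0$, $r=0$ and the single leaf $\{z\}$. We prove $(B_j)\Rightarrow(A_j)$ and, for $j<k$, $(A_j)\Rightarrow(B_{j+1})$. Since $\zeta$ is arbitrary, we may assume $\zeta\le1$ and lose constant factors in it. In each step we fix $z$, apply Lemma III.1, and abbreviate $\lambda^*(\cdot-z)$ and $\chi(\cdot-z)$ to $\lambda^*$ and $\chi$.

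*From $(B_j)$ to $(A_j)$.* Take $\mathcal X=\{te_1:t\in\zeta\mathbb Z,\ 0\le t\le1+2j\}$, and let $(\lambda,T,r)$ be the common color. Use the new height function $\lambda^*+\chi_1$.

Given $\Delta$, choose $t$ within $\zeta$ of $1+2T-\Delta-r(\Delta)$. On the gadget supplied by $z_{te_1}$, the new height function differs from $\lambda^*+t$ by at most $\zeta$. That history is therefore a $(1+2T-\Delta,\kappa(T-\Delta))$-gadget with tolerance $3\zeta$. Only finitely many new colors arise, so $(A_j)$ holds.

*From $(A_j)$ to $(B_{j+1})$.* Put $x_v=v/(1+\kappa)$ and take $\mathcal X=\{0\}\cup\{x_v:v\in V\}$. Let $T$ belong to the common color. Let $H_v$ be the gadget supplied by $z_{x_v}$ for $\Delta=|x_v|^2$, and let $H$ be the history whose children are the $H_v$.

On $K(H_v)$ we have $|\lambda^*|\le1+2T-|x_v|^2+\zeta$ and $|\chi-x_v|\le\zeta$. Hence
$$|\lambda^*|+|\chi|^2\le1+2T+4\zeta. \tag{1}$$
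This inequality defines a convex set, so it also holds on $K(H)$.

Since $|K(H)|\le m$, some $N(v)$ is disjoint from $\chi(K(H))$. Fix such a $v$ and set
$$\lambda'=\lambda^*+2\langle v,\chi\rangle,\qquad a=|x_v|^2=(1-\beta^2)|v|^2,\qquad T'=T+a.$$
Note that $1/k\le a\le1$. By (1), on $K(H)$,
$$|\lambda'|\le1+2T+|v|^2-\min_\pm|\chi\pm v|^2+4\zeta\le1+2T+a+4\zeta .$$
On the other hand, $2\langle v,x_v\rangle=2(1+\kappa)a$. So some point of $P(H_v)$ satisfies
$$\lambda'\ge(1+2T-a)+\kappa(T-a)+2(1+\kappa)a-3\zeta=(1+2T+a)+\kappa T'-3\zeta .$$
Thus $H$ is a $(1+2T'-a,\kappa T')$-gadget for $\lambda'$ with tolerance $4\zeta$. It serves in $(B_{j+1})$ for every $\Delta\le a$.

For $\Delta>a$, put $\Delta_0=\max(0,\Delta-2a)$. Take the gadget supplied by $z_0$ for $\Delta_0$, and give it a parent with no other child. On this history $|\lambda'-\lambda^*|\le2\zeta$. Moreover,
$$1+2T-\Delta_0\le1+2T'-\Delta,\qquad T-\Delta_0\ge T'-\Delta,$$
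so it serves for $\Delta$. The new function $r$ is determined by $T$ and $a$. Again only finitely many colors arise, and $(B_{j+1})$ follows.

*Conclusion.* Apply $(A_k)$ with $\Delta=0$, and let $u$ be the linear part of the height function. The resulting history has $T\ge1$ and
$$w_{K(H)}(u)\le6T+2\zeta,\qquad w_{P(H)}(u)-w_{K(H)}(u)\ge\kappa T-2\zeta.$$
For small $\zeta$ this gives the assertion. ∎

*Proof of Theorem III.1.* Put $q=4(1+\kappa)^2$, so that $q\ge(1+\beta)/(1-\beta)$. The vectors $q^{-i}e_1$, $0\le i\le m$, then satisfy the hypotheses of Proposition III.1 whenever
$$k\ge(2+2\kappa)^{4m+2}. \tag{2}$$
Choosing $\kappa$ to give equality in (2) proves part 1.

For part 2 take $\kappa=14\varepsilon$. Then $1+\kappa/7\ge(1-\varepsilon)^{-1}$, so no set $V$ as in Proposition III.1 can exist. Also $\kappa\le7$ and $\beta^2\le28\varepsilon$.

If $\beta>1/3$, then $\varepsilon$ is bounded below by an absolute constant, and the failure of (2) gives the claim.

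If $\beta\le1/3$, choose a maximal $2\beta4^{-i}$-separated subset of each region
$$\{v:\ 4^{-i}/2\le|v|\le4^{-i},\ v_1\ge|v|/2\},\qquad i=0,1,\dots$$
By volume, each subset has at least $c'_d\beta^{-(d-1)}$ elements. All the resulting sets $N(v)$ are pairwise disjoint. For $k\ge k_0$, at least a constant times $\log k$ of the regions satisfy $|v|\ge(1+\kappa)/\sqrt k$. The total number of vectors chosen in these regions is at most $m$, which proves part 2. ∎

**Corollary III.1.** *Let $d\ge2$. Suppose a merge rule has size $m$ and is $\varepsilon$-approximating on all binary histories with at most $n$ single-point leaves. If $n\ge n_0(d,\varepsilon)$, then $m=\Omega_d(\varepsilon^{-(d-1)/2}\log\log n)$.*

*Proof.* Perform each multiple merge as a sequence of binary merges, and do nothing at a node with one child. This gives a rule on $\mathcal H(k,m)$ for $k=\lfloor\log n/\log(m+1)\rfloor$. We may assume $m\le\varepsilon^{-(d-1)/2}\log n$. Then $k\ge\sqrt{\log n}$ for large $n$, and Theorem III.1 applies. ∎

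## IV. A Mergeable Convex Hull Algorithm in the Plane

The lens construction suggests resolving the hull at many scales around its longest vertical chord. We show that logarithmically many scales suffice.

For $p=(x_p,y_p)$ and a slope $s$, put $f_s(p)=y_p-sx_p$. For a finite non-empty $A\subset\mathbb R^2$ write
$$h_A^\pm(s)=\max_{p\in A}\pm f_s(p),\qquad w_A(s)=h_A^+(s)+h_A^-(s),\qquad\ell(A)=\min_sw_A(s).$$
By linear programming duality, $\ell(A)$ is the length of a longest vertical chord of $co(A)$. Fix such a chord, with lower end $z^-$, upper end $z^+$ and abscissa $x_0$. For non-empty $B\subseteq A$,
$$h_A^\pm(s)-h_B^\pm(s)\le w_A(s)-w_B(s)\le w_A(s)-\ell(B). \tag{3}$$

### A. Selecting points

Points are selected by maximizing functions
$$\varphi_{a,c}(x,y)=y-cx-ax^2/2.$$
These tests are a parabolic form of the nearest point construction of kernels [4], which goes back to [10], [11]. A fixed test can be merged without loss, so an error need be charged only when one test is exchanged for another.

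Put $\delta=\varepsilon/256$ and let $0<\eta\le\delta$. Write $w=w_A$ and $\ell=\ell(A)$.

**Definition 4** (Admissible Triple). Let $G$ and $X$ be integer powers of two. The triple $(G,X,s)$ is *admissible* for $A$ if
$$\delta\eta\ell/3\le G\le\ell/\delta,\qquad G/2\le w(s)-\ell\le3G,$$
and some $p,q\in A$ satisfy
$$f_s(p-q)\ge w(s)-G/8,\qquad X/2\le|x_p-x_q|\le3X. \tag{4}$$

**Definition 5** (Selection). The set $\mathrm{Sel}_\eta(A)\subseteq A$ consists of the following points, with ties broken in a fixed way.

1. A leftmost point, a rightmost point, and at most four points whose hull contains $z^-$ and $z^+$.
2. One maximizer over $A$ of $p\mapsto\varphi_{a,c}(\pm p)$, with $a=G/X^2$, for every admissible $(G,X,s)$, each sign, and every
$$c\in(\sqrt\delta\,G/X)\mathbb Z\quad\text{with}\quad|c-s\pm ax_0|\le5G/X.$$

In particular $\ell(\mathrm{Sel}_\eta(A))=\ell(A)$.

**Lemma IV.1.** *The set $\mathrm{Sel}_\eta(A)$ has $O(\delta^{-1/2}L)$ points, where $L=\log(1/(\delta\eta))$.*

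*Proof.* Let $s_0$ minimize $w$, and let $\omega$ be the horizontal extent of $A$. For an admissible triple, the affine function $t\mapsto f_t(p-q)$ lies below $w$. It is at most $\ell$ at $s_0$ and at least $\ell+3G/8$ at $s$. Hence $s\ne s_0$, and by symmetry we count only triples with $s>s_0$. The slope of this affine function is then $b=|x_p-x_q|$.

We have $(s-s_0)b\ge3G/8$ and $(s-s_0)\omega\le w(s)+w(s_0)\le2\ell+3G$. Thus $b/\omega$ lies between a constant times $\delta\eta$ and $1$. Each of $\log_2G$ and $\log_2X$ therefore ranges over an interval of length $O(L)$, and the product $GX$ takes $O(L)$ values.

Let $(G',X',s')$ be another such triple, with slope $b'$ and $G'\ge16G$. Then $\Gamma=w(s')-w(s)\ge5G'/16$, so $s'>s$. By (4),
$$(s'-s)b\le\Gamma+G/8,\qquad(s'-s)b'\ge\Gamma-G'/8.$$
Hence $b\le2b'$, so $X\le12X'$ and $GX<G'X'$. Each product thus comes from at most four pairs $(G,X)$, and there are $O(L)$ pairs.

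Finally, if $s<s'$ are admissible for the same pair, then $(s'-s)X/2\le w(s')-f_s(p-q)\le3G$. For each pair and each sign, the values $c$ therefore lie in an interval of length $16G/X$. This gives $O(\delta^{-1/2})$ tests per pair. ∎

**Lemma IV.2.** *If $(G,X,s)$ is admissible and $p,q$ satisfy (4), then $x_p$ and $x_q$ are within $4X$ of $x_0$.*

*Proof.* This is clear if $x_0$ lies between $x_p$ and $x_q$. Otherwise, replacing $A$ by $-A$ if necessary, we have $x_p=(1-\theta)x_q+\theta x_0$ with $\theta\in[0,1]$.

The points $p$ and $(1-\theta)q+\theta z^-$ of $co(A)$ have the same abscissa. Also $f_s(p)\ge f_s(z^+)-G/8$ by (4). Hence
$$\ell\ge(1-\theta)f_s(p-q)+\theta f_s(p-z^-)\ge(1-\theta)w(s)+\theta\ell-G/8 .$$
Since $w(s)-\ell\ge G/2$, we get $\theta\ge3/4$. Thus $|x_p-x_0|\le|x_q-x_0|=|x_p-x_q|/\theta\le4X$. ∎

The next lemma shows that a test of scale $G$ stays in use until the hull has grown by a constant multiple of $G$. The error of that test is only $\delta G/8$.

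**Lemma IV.3.** *Let $A_{r+1}\supseteq\mathrm{Sel}_{\eta_r}(A_r)$ for $r\ge0$, with $\eta_r$ non-increasing. Fix $s$, and write*
$$h_r^\pm=h^\pm_{A_r}(s),\qquad\ell_r=\ell(A_r),\qquad g_r=w_{A_r}(s)-\ell_r .$$
*Suppose $0<\delta\eta_0\ell_0\le g_0\le\ell_0/\delta$, and let $G$ be the power of two with $G\le g_0<2G$. Call $r$ calm if none of $h_r^+,h_r^-,\ell_r$ exceeds its initial value by more than $G/128$.*

*If $0,\dots,r-1$ are calm, then $h_r^\pm\ge h_0^\pm-\delta G/8$. If $r$ is calm as well, then $g_r\ge G/2$.*

*Proof.* Let $p$ maximize and $q$ minimize $f_s$ on $A_0$. Since $g_0>0$, their abscissae differ. Choose a power of two with $X\le|x_p-x_q|<2X$, and put $a=G/X^2$.

Let $c^+$ and $c^-$ be points of $(\sqrt\delta\,G/X)\mathbb Z$ nearest to $s-ax_p$ and $s+ax_q$, respectively. Put $\xi^\pm=\pm(s-c^\pm)/a$. Then $\xi^+$ and $\xi^-$ are within $\sqrt\delta X/2$ of $x_p$ and $x_q$, respectively. Up to an additive constant, $\varphi_{a,c^\pm}(\pm z)$ equals
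$$\psi^\pm(z)=\pm f_s(z)-\tfrac a2(x_z-\xi^\pm)^2 .$$

We show by induction that, if $0,\dots,r-1$ are calm, then
$$\max_{A_r}\psi^\pm\ge h_0^\pm-\delta G/8. \tag{5}$$
This implies the first assertion. For $r=0$ it is witnessed by $p$ and $q$.

Suppose (5) holds at a calm index $r$, and let $p'$ and $q'$ maximize $\psi^+$ and $\psi^-$ on $A_r$. Then
$$\tfrac a2(x_{p'}-\xi^+)^2\le G/128+\delta G/8,$$
so $|x_{p'}-\xi^+|\le X/6$. Likewise $|x_{q'}-\xi^-|\le X/6$. Consequently $X/2\le|x_{p'}-x_{q'}|\le3X$. Further,
$$f_s(p'-q')\ge w_{A_0}(s)-\delta G/4\ge w_{A_r}(s)-G/8 .$$
Since $\ell_0\le\ell_r\le\ell_0+G/128$, we also have $G/2\le g_r\le3G$ and $\delta\eta_r\ell_r/3\le G\le\ell_r/\delta$. This proves the second assertion and shows that $(G,X,s)$ is admissible for $A_r$.

By Lemma IV.2, both $\xi^\pm$ are within $5X$ of the abscissa $x_0$ chosen for $A_r$. Hence $|c^\pm-s\pm ax_0|\le5G/X$, and both tests are used in $\mathrm{Sel}_{\eta_r}(A_r)$. So (5) holds at $r+1$. ∎

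### B. Merging summaries

Scales below about $\delta\eta\ell$ are not resolved, and their errors could accumulate over a long chain of unbalanced merges. To prevent this, a summary also retains one earlier selection, in the spirit of the epochs of streaming algorithms [4], [6].

A summary is a triple $(\rho,S,F)$. It consists of a *rank* $\rho$, which is the Strahler number of the history, a set $S$ of input points, and a *snapshot* $F\subseteq S$.

> **Algorithm 1: mergeable planar kernel**
>
> *At a leaf holding $A$:* set $\rho=1$ and $S=F=\mathrm{Sel}_\delta(A)$. The leaf is *fresh*.
>
> *At a node whose children have summaries $(\rho_i,S_i,F_i)$:*
>
> 1. Set $A=\bigcup_iS_i$.
> 2. Set $\rho=\max_i\rho_i$ if this maximum is attained once, and $\rho=1+\max_i\rho_i$ otherwise. Set $\eta=\delta/\rho^2$.
> 3. If a child $i$ has $\rho_i=\rho$ and $\ell(A)\le(1+\eta)\ell(F_i)$, *inherit* $F=F_i$. Otherwise set $F=\mathrm{Sel}_\eta(A)$ and call the node *fresh*.
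> 4. Set $S=F\cup\mathrm{Sel}_\eta(A)$.

**Theorem IV.1.** *For every planar history $H$ of depth $k$ with $n$ leaves, Algorithm 1 produces an $\varepsilon$-kernel $S$ of $P(H)$ with*
$$|S|=O\big(\varepsilon^{-1/2}\log(\rho/\varepsilon)\big),\qquad\rho\le1+\min\{k,\log_2n\}.$$

*Proof.* A node of rank $\rho$ has depth at least $\rho-1$ and at least $2^{\rho-1}$ leaves. Its set $S$ is the union of two selections made at rank $\rho$, so Lemma IV.1 gives the size bound.

Write $P=P(H)$. We prove by induction on the depth that
$$h_P(u)-h_S(u)\le\tfrac\varepsilon2\,w_P(u)\quad\text{for all }u. \tag{6}$$
Adding (6) for $u$ and $-u$ gives the theorem.

The set $S$ contains a leftmost and a rightmost point of $P$, which settles horizontal $u$. By symmetry it remains to bound $h_P^+(s)-h_S^+(s)$ for a fixed slope $s$. Put $W=w_P(s)$.

*Step 1: thin sets.* Consider any node of $H$, with input $A'$, output $S'$ and underlying point set $P'$. By the induction hypothesis for its children, $w_{A'}\ge(1-\varepsilon)w_{P'}$ in every direction; at a leaf this is trivial. Hence $\ell(P')\le2\ell(A')$.

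Every point of $P'$ is within vertical distance $\ell(P')$ of the segment joining a leftmost and a rightmost point. Therefore
$$h^+_{P'}(s)-h^+_{S'}(s)\le2\ell(A'). \tag{7}$$

Number the nodes $0,1,\dots,J$ along the path to the root from a leaf containing a maximizer of $f_s$ on $P$. Let $A_r$ be the input at node $r$, and set $A_{J+1}=S$. Use the notation of Lemma IV.3 for this sequence. Both $\ell_r$ and the ranks $\rho_r$ are non-decreasing.

If $\ell_J\le\delta W$, then (7) proves the claim. Otherwise let $r_0$ be the first index with $\ell_{r_0}>\delta W$. By (7) at node $r_0-1$, or trivially if $r_0=0$,
$$h^+_{r_0}\ge h_P^+(s)-2\delta W. \tag{8}$$
For $r\ge r_0$ we have $g_r\le W\le\ell_r/\delta$.

*Step 2: phases.* Call $r$ *low* if $g_r\le\eta_r\ell_r$, or if $r$ is fresh and $g_r\le4\eta_r\ell_r$. We cut $[r_0,J+1]$ into consecutive phases, each starting where the previous one ends. Every phase ends at $J+1$ at the latest. The *loss* of a phase will be a common upper bound for the decreases of $h^+$ and $h^-$ between its endpoints.

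If $r$ is not low, a *test phase* starts at $r$, with the scale $G$ of Lemma IV.3. It ends at the first later index that is either not calm, or fresh and low. We call the phase *complete* if its end is not calm. By Lemma IV.3 its loss is $\delta G/8$.

If $r$ is low, a *snapshot phase* starts at $r$. It ends at the first later node that does not inherit its snapshot from its predecessor on the path. The snapshot $F$ of node $r$ belongs to the input at that end. There are two cases.

- If $r$ is not fresh, then $F\subseteq A_r$ and $\ell(F)\ge(1-\eta_r)\ell_r$. By (3) the loss is $2\eta_r\ell_r$.
- If $r$ is fresh, the loss is $\delta\eta_r\ell_r$. When $g_r\le\delta\eta_r\ell_r$, this follows from (3). Otherwise it follows from Lemma IV.3 for the two-term sequence $A_r,F$, since $G\le4\eta_r\ell_r$.

Suppose an incomplete test phase ends at some $r\le J$. Then $r$ is calm, fresh and low, so $G\le2g_r\le8\eta_r\ell_r$, and the loss is at most $\delta\eta_r\ell_r$. We *attach* such a phase to the snapshot phase that follows it.

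The rank of a snapshot phase is the rank of its starting node. If it is not the last snapshot phase of its rank, it ends at a node $r'$ of the same rank. By step 3 of the algorithm, $r'$ is then fresh and
$$\ell_{r'}>(1+\eta_r)\,\ell(F). \tag{9}$$

*Step 3: a snapshot phase that is not the first of its rank starts at a fresh node.* Suppose such a phase starts at a node $r$ that is not fresh. The preceding snapshot phase ended at a fresh node of the same rank. So the last fresh node $f<r$ has this rank, and it is not earlier than that end. Writing $\eta=\eta_r$, we have $\ell_r\le(1+\eta)\ell_f$.

The node $f$ is not low, since otherwise a snapshot phase would start there. Hence $g_f>4\eta\ell_f$. The phase running from $f$ to $f+1$, and all later phases up to $r$, are test phases ending at nodes that are not fresh. They are therefore complete.

Consider the potential
$$\Phi_r=h_r^++h_r^-+\ell_r=g_r+2\ell_r\in[0,2W].$$
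Over a complete test phase it increases by at least
$$G/128-\delta G/4\ge G/256. \tag{10}$$
At the calm index $f$, it exceeds its value at the start of the current phase by at most $3G/128\le g_f/16$. Hence $\Phi_r\ge\Phi_f-g_f/16$, and
$$g_r\ge\tfrac{15}{16}g_f-2\eta\ell_f>\tfrac74\eta\ell_f\ge\eta\ell_r .$$
This contradicts the fact that $r$ is low.

*Step 4: summing the losses.* Call the following phases *exceptional*:

- the first and the last snapshot phase of each rank, together with their attached phases;
- a test phase ending at $J+1$.

Their total loss is
$$E\le6W\sum_{\rho\ge1}\frac\delta{\rho^2}+\frac{\delta W}8\le10\,\delta W,$$
and together they decrease $\Phi$ by at most $2E$.

Every other snapshot phase starts at a fresh node $r$, by Step 3. Together with its attached phase it has loss at most $2\delta\eta_r\ell_r$. By (9), the two together increase $\Phi$ by at least $(1-4\delta)\eta_r\ell_r$. All remaining phases are complete test phases, which have loss $\delta G/8$ and satisfy (10).

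In both cases the loss is at most $32\delta$ times the increase of $\Phi$. These increases sum to at most $2W+2E\le3W$. Combining this with (8),
$$h^+_P(s)-h^+_S(s)\le(2+10+96)\,\delta W\le\tfrac\varepsilon2W,$$
which is (6). ∎

Theorem IV.1 and Corollary III.1 give the following.

**Corollary IV.1.** *Let $n\ge n_0(\varepsilon)$. The least size of a merge rule that produces $\varepsilon$-kernels on all planar binary histories with at most $n$ single-point leaves is $\Theta(\varepsilon^{-1/2}\log\log n)$, with absolute implied constants.*

## V. Application to Finite-Time Termination

Consider a synchronous directed network in which agent $i$ initially holds a finite, possibly empty, set $P_i$. Every agent is counted among its own in-neighbors. Let $P_i(t)$ be the union of the sets $P_j$ over all agents $j$ that reach $i$ in at most $t$ steps. After round $t$ of the exact algorithm of [2], agent $i$ holds the extreme points of $P_i(t)$.

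**Theorem V.1.**

1. *Let $d=2$. Suppose each agent starts from the leaf summary of $P_i$, and in each round merges the non-empty summaries of its in-neighbors by Algorithm 1. After round $t$, if $P_i(t)$ is non-empty, agent $i$ holds an $\varepsilon$-kernel of it with $O(\varepsilon^{-1/2}\log((t+1)/\varepsilon))$ points.*
2. *Let $d\ge2$ and $k\ge k_0$. Consider a deterministic protocol for anonymous agents in which each agent starts from $P_i$. In each round the agent keeps at most $m$ points from the hull of those held by its in-neighbors, together with arbitrary other data. Suppose that, on every strongly connected digraph and for every $t\le k$, the points kept by agent $i$ after round $t$ $\varepsilon$-approximate $P_i(t)$ whenever that set is non-empty. Then $m\ge c_d\,\varepsilon^{-(d-1)/2}\log k$.*

*Proof.* Unrolling $t$ rounds at agent $i$ gives a history of depth at most $t$ with point set $P_i(t)$. Part 1 is then Theorem IV.1.

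For part 2, regard a history in $\mathcal H(k,m)$ as a network directed toward its root, with points only at the leaves. Add a link from the root to every leaf, which makes the network strongly connected.

An agent at height $j$ holds no point before round $j$. Its state after round $j$ depends only on the subtree below it, because nothing sent along an added link has reached it yet. The points it keeps in that round therefore define a merge rule of size $m$, and Theorem III.1 applies. ∎

**Corollary V.1.** *Let $c^i(t)\in\mathbb R^2$ be the states of a convex decreasing consensus algorithm with limit $c^\infty$, on a strongly connected digraph of diameter at most $D$. Run the protocol of Theorem V.1(1) for $D$ rounds from $P_i=\{c^i(t_0)\}$, and let $S$ be the set held by any agent. Then for every norm, every agent $j$ and every $t\ge t_0$,*
$$\|c^j(t)-c^\infty\|\le\frac{diam_{\|\cdot\|}(S)}{1-\varepsilon}\le\frac{\max_{i,l}\|c^i(t_0)-c^l(t_0)\|}{1-\varepsilon}.$$

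*Proof.* Both $c^j(t)$ and $c^\infty$ lie in the hull of the states at time $t_0$, and $S$ is an $\varepsilon$-kernel of those states. Apply Proposition II.1. ∎

The right side tends to zero as $t_0\to\infty$. Repeating the protocol therefore certifies any positive tolerance in finite time, and the one-bit flag of [2] makes all agents stop together. The norm may be chosen after the computation, and different agents may choose different norms.

**Remark.** The lower bounds depend on asking for all norms. For one norm fixed in advance, the diameter is determined within $1-\varepsilon$ by the maximizers of a fixed finite net of linear functionals, and these merge without loss. The lower bounds also concern a single pass of merging. They do not apply to protocols that first spend further rounds agreeing on a reference frame.

## VI. Conclusion

On the line, two points carry the convex hull through any number of merges. In dimension two and higher, no deterministic rule that keeps a bounded number of points from the hull it receives can do so, even up to a constant factor in the widths. In the plane the necessary and sufficient size is $\Theta(\varepsilon^{-1/2}\log k)$ for $k$ rounds, and $\Theta(\varepsilon^{-1/2}\log\log n)$ for $n$ inputs, once these parameters are large in terms of $\varepsilon$.

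For $d\ge3$ we have proved only the lower bound, and a gap remains between it and the polylogarithmic size given by merge-and-reduce. The lower bounds do not cover randomized summaries that are allowed to fail, or summaries that describe the hull by other means than points inside it.

## References

[1] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," in *45th Annual Allerton Conference*, pp. 715–720, 2007.

[2] J. Melbourne, G. Saraswat, V. Khatana, S. Patel, and M. V. Salapaka, "Convex decreasing algorithms: Distributed synthesis and finite-time termination in higher dimension," arXiv:2007.13050, 2020.

[3] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *Journal of the ACM*, vol. 51, 2004.

[4] T. M. Chan, "Faster core-set constructions and data-stream algorithms in fixed dimensions," *Computational Geometry*, vol. 35, 2006.

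[5] H. Zarrabi-Zadeh, "An almost space-optimal streaming algorithm for coresets in fixed dimensions," *Algorithmica*, vol. 60, 2011.

[6] P. K. Agarwal and H. Yu, "A space-optimal data-stream algorithm for coresets in the plane," in *23rd Symposium on Computational Geometry*, 2007.

[7] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," *ACM Transactions on Database Systems*, vol. 38, 2013.

[8] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *Journal of Algorithms*, vol. 1, 1980.

[9] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed. Wiley, 1990.

[10] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[11] E. M. Bronshteyn and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, 1975.
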